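# Distribution generalization from intervened training data

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal approaches to distribution generalization learn from observational data and predict under interventions. We ask what can be learned if the training data have themselves been intervened on. In the model of Christiansen, Pfister, Jakobsen, Gnecco and Peters, the covariates are the sum of an instrument term $g(A)$ and a confounded noise term. We let an unknown, possibly random map act on this sum before it affects the response. Such a map can destroy instrument relevance, completeness and the control function.

We show that the causal function remains identified if the instrument has a wide enough range. Among all solutions of the instrumental variable equation, it has the smallest worst-case risk under interventions on $A$. If $g(A)$ has a positive density everywhere, this identifies it for every map and every noise distribution. If $g(A)$ and the noise range over bounded convex sets $D$ and $K$, and the map has a fixed output support, it suffices that $D$ contains a translate of $K$. We prove that this threshold is sharp.

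Under regularity conditions, a convex program attains squared error $n^{-1/2}$ without any lower bound on instrument strength, and this rate is minimax optimal. Near the threshold, the effective sample size is, up to logarithms, $n$ times the volume of the set of translations that move $K$ into $D$.

## 1 Introduction

A prediction method can only be guaranteed to work on a new distribution if that distribution is related to the training data. Christiansen et al. [1] describe the relation by interventions in the structural causal model

$$X:=g(A)+\xi_X,\qquad Y:=f(X)+\xi_Y,$$

where $A$ is exogenous and hidden variables make $\xi_X$ and $\xi_Y$ dependent. They show that the causal function $f$ minimizes the worst-case risk whenever one of the test interventions removes the confounding. Most of their generalization results assume that $f$ is identified. Their estimator, NILE, is consistent under a rank condition on the instrument $A$.

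In that framework, interventions occur only at test time. But training data are often collected after someone has acted on the covariates. A prescribed dose may be rounded, capped or taken irregularly, and a proposed price may be overridden by an undocumented rule. The natural value $g(A)+\xi_X$ is then replaced by an unknown random function of itself. This is a confounding-preserving intervention in the sense of [1], and it generally leads out of the model class considered there. Can one generalize *from* such a distribution?

The usual identification arguments no longer apply. The intervention may discard information, add noise, or make $X$ independent of $A$. It has one limitation, however: it sees the instrument and the confounder only through their sum. If the instrument can imitate the confounder, the intervention cannot suppress the first while keeping the second. In this work, we turn this observation into an identification result, determine how wide the instrument must be, and find the resulting statistical cost.

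### 1.1 Further related work

Nonparametric instrumental variable (IV) methods identify $f$ from $\mathbb E[Y-f(X)\mid A]=0$ under completeness [2]. The closest model to ours is that of D'Haultfoeuille [3], where $X$ is a deterministic function of an additive index. He derives completeness from a full-support instrument and conditions on the characteristic function of the noise. We allow random functions, arbitrary noise and bounded instruments, and completeness may fail.

Control function methods [4, 5] recover a control variable from $(A,X)$, which is generally impossible when the first stage has several sources of noise [6]. Recent results without completeness use a scalar first-stage error [7] or distributional relevance in a triangular model [8]. We assume neither. Lewbel [9] reweights an instrument with large support to remove selection bias in threshold-crossing models. We also reweight the instrument, but the first stage has no prescribed form and the appropriate weight is unknown.

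Weak instruments rule out uniformly informative inference in the usual IV model [10], and they slow down nonparametric rates [11]. When the IV equation has many solutions, one can estimate the solution of least norm [12], or the most predictive function with invariant residuals [13, 14, 15]. These targets need not be causal. Choosing the most predictive function that passes a test is the idea behind PULSE [16], NILE [1] and HSIC-X-pen [13], and our estimator builds on it.

The algebra behind our results has a counterpart in blind channel identification [17], which uses commuting convolutions and coprime transfer functions.

### 1.2 Contribution and structure

Section 2 introduces the model. We then make three contributions.

1. We characterize the causal function as a minimax solution among the solutions of the IV equation (Section 3).
2. We derive a geometric condition for distribution generalization and a matching impossibility result (Section 4).
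3. We construct an estimator that is consistent without a rank condition, and prove matching upper and lower bounds on its rate (Section 5).

Appendix A contains the constructions used in the negative results. Appendix B contains the remaining proofs.

## 2 Framework

### 2.1 Model

A model $M$ specifies the assignments

$$Z:=g(A)+\xi_X,\qquad X:=\varphi(Z,I),\qquad Y:=f(X)+\xi_Y. \tag{1}$$

Here $A\in\mathbb R^r$, the pair $(\xi_X,\xi_Y)\in\mathbb R^d\times\mathbb R$, and $I\sim\mathrm{Uniform}(0,1)$ are jointly independent. The dependence between $\xi_X$ and $\xi_Y$ is unrestricted. The maps $g$ and $\varphi$ are measurable, and $\varphi$ takes values in a closed subset $\mathcal X$ of some Euclidean space. The causal function $f$ belongs to a class $\mathcal F$ of continuous functions on $\mathcal X$. We assume $\mathbb E[\xi_Y]=0$, $\sigma^2:=\mathbb E[\xi_Y^2]<\infty$ and $\mathbb E[f(X)^2]<\infty$.

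Only $(A,X,Y)$ is observed, and its law $\mathbb P_M$ is the training distribution. We write $G:=g(A)$, denote its law by $P^G$, and denote the law of $\xi_X$ by $\mu$.

The choice $\varphi(z,I)=z$ gives the model of [1]. Other choices give random shifts, censoring, discretization and noncompliance. We say that $\varphi$ has *fixed support* if the support of $\varphi(z,I)$ does not depend on $z$. This holds, for example, if the last step of the intervention adds nondegenerate Gaussian noise.

### 2.2 Interventions and distribution generalization

A test intervention $i$ replaces the assignment of $X$ or the distribution of $A$. It leaves $f$ and the distribution of $\xi_Y$ unchanged. It is *confounding-removing* if it makes $X$ independent of $\xi_Y$. We use the following notion from [1].

**Definition 2.1 (Distribution generalization).** Let $\mathcal M$ be a class of models. The pair $(\mathbb P_M,\mathcal M)$ *admits generalization* to a set of interventions $\mathcal I$ if, for every $\varepsilon>0$, there is a single $f_\varepsilon\in\mathcal F$ with

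$$\sup_{i\in\mathcal I}\mathbb E_{\tilde M(i)}[(Y-f_\varepsilon(X))^2]\le\inf_{f_\diamond\in\mathcal F}\sup_{i\in\mathcal I}\mathbb E_{\tilde M(i)}[(Y-f_\diamond(X))^2]+\varepsilon$$

for all $\tilde M\in\mathcal M$ with $\mathbb P_{\tilde M}=\mathbb P_M$.

We call $\mathcal I$ *regular* if, in each such model, it contains a confounding-removing intervention and all its members keep $X$ in the training support $\operatorname{supp}(X)$. An example is the set of hard interventions $X:=x$ with $x\in\operatorname{supp}(X)$.

## 3 Minimax solutions and the causal function

In general, no intervention on $A$ removes the confounding in (1). We will instead use an intervention that makes the instrument resemble the noise. Define the signed measure $\nu(S):=\mathbb E[\xi_Y\mathbf 1\{\xi_X\in S\}]$.

**Definition 3.1 (Mirror pair).** Let $\kappa$ be a probability measure on $\mathbb R^d$ with $\mu*\kappa\ll P^G$. Its *mirror pair* is

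$$w:=\frac{d(\mu*\kappa)}{dP^G}\circ g,\qquad q:=\frac{d(\nu*\kappa)}{dP^G}\circ g .$$

The second derivative exists because $|\nu|\ll\mu$. Reweighting the distribution of $A$ by $w$ is an intervention that stays within the training support. Under it, $G$ is distributed as a copy of $\xi_X$ plus independent noise with law $\kappa$. For functions of $X$, we write

$$\|h\|^2:=\mathbb E[h(X)^2],\qquad \|h\|_w^2:=\mathbb E[w(A)h(X)^2].$$

**Proposition 3.2 (Exchanging instrument and confounder).** *Let $(w,q)$ be a mirror pair. For every $h$ with $\|h\|_w<\infty$, both of the following expectations exist and*

$$\mathbb E[w(A)\,\xi_Y\,h(X)]=\mathbb E[q(A)\,h(X)]. \tag{2}$$

The left side measures how strongly $h(X)$ is confounded after reweighting. The right side vanishes if $A$ does not move the mean of $h(X)$. So the functions that the IV equation cannot detect are unconfounded after reweighting, whatever $\varphi$ is.

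The weight $w$ is unknown, but a worst case over all weights includes it. Let $\mathcal W$ be the set of probability densities with respect to the law of $A$. Let $\mathcal S$ be the set of all square-integrable functions $f_\diamond$ with $\mathbb E[Y-f_\diamond(X)\mid A]=0$. The problem

$$\operatorname*{argmin}_{f_\diamond\in\mathcal S}\ \sup_{u\in\mathcal W}\ \mathbb E[u(A)(Y-f_\diamond(X))^2] \tag{3}$$

depends only on the training distribution.

**Proposition 3.3 (The causal function is the minimax IV solution).** *Let $(w,q)$ be a mirror pair. For every $f_\diamond\in\mathcal S$,*

$$\mathbb E[w(A)(Y-f_\diamond(X))^2]=\sigma^2+\|f_\diamond-f\|_w^2. \tag{4}$$

*Consequently, $f$ solves (3), and every solution $f_\diamond$ satisfies $\|f_\diamond-f\|_w=0$.*

Suppose that $P^G=\mu*\kappa$, as happens for Gaussian variables with $\operatorname{Cov}(G)\succeq\operatorname{Cov}(\xi_X)$. Then $w=1$, and $f$ is the IV solution with the smallest training risk. This is the population version of the selection rule in NILE. In this case the least-squares term, which serves as a finite-sample regularizer in [1], also identifies the causal function.

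In general, both the constraint and the supremum in (3) are needed. Take $X=A+\xi_X$, where $A$ is uniform on $[-3/2,3/2]$ and $\xi_X=\xi_Y$ is uniform on $[-1,1]$.

- The function $h(x)=\sin(\pi x)$ satisfies $\mathbb E[h(X)\mid A]=0$ and $\mathbb E[\xi_Yh(X)]=-2/(3\pi^2)$. For small $t>0$, the IV solution $f-th$ therefore has smaller training risk than $f$.
- The function $x\mapsto f(x)+tx$ has worst-case risk $(1-t)^2/3+9t^2/4$ over $\mathcal W$. For small $t>0$, this is below the risk $1/3$ of $f$.

## 4 Distribution generalization

### 4.1 Generalization with a wide instrument

We say that $G$ *ranges over* an open set $D$ if $P^G$ is equivalent to Lebesgue measure on $D$. For compact $K$, define the open set

$$D\ominus K:=\{c\in\mathbb R^d:K+c\subseteq D\}.$$

**Assumption 1 (Wide instrument).** The variable $G$ ranges over an open set $D$, and one of the following holds.

- (a) $D=\operatorname{supp}(\xi_X)+O$ for some nonempty open set $O$.
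- (b) $\operatorname{supp}(\xi_X)$ is compact, $D$ contains a translate of it, and $\varphi$ has fixed support.

Part (a) does not restrict $\varphi$. It holds for every distribution of $\xi_X$ if $D=\mathbb R^d$. For $d=1$, it also holds if the support of $\xi_X$ is a compact interval and $D$ is a longer interval.

**Proposition 4.1 (Generalization from intervened data).** *Let $\mathcal M$ be any class of models satisfying Assumption 1, and let $M\in\mathcal M$. Every continuous solution of (3) equals $f$ on $\operatorname{supp}(X)$. Moreover, $(\mathbb P_M,\mathcal M)$ admits generalization to every regular set of interventions.*

None of $g$, $\varphi$, $D$ or $\mu$ needs to be known. If members of $\mathcal F$ are determined by their values on $\operatorname{supp}(X)$, as in Assumption 2 of [1], the test interventions may also leave the training support.

### 4.2 Impossibility of generalization with a narrow instrument

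The negative results need only a one-parameter family of causal functions.

**Assumption 2 (Nontrivial function class).** There are points $x_+,x_-\in\mathcal X$, a function $f_1$ with $f_1(x_\pm)=\pm1$, and $\theta_0\in(0,1/2]$ such that $\theta f_1\in\mathcal F$ for all $\theta\in[0,\theta_0]$.

Let $D$ be nonempty, bounded, open and convex. Let $K$ be compact and convex with nonempty interior. Denote by $\mathcal M(D,K)$ the class of models in which $G$ ranges over $D$, $\xi_X\in K$ almost surely, and $\varphi$ has fixed support. If $D$ contains a translate of $K$, Proposition 4.1 applies to this class. The next result is a converse.

**Proposition 4.2 (Impossibility below the threshold).** *Let Assumption 2 hold. Suppose that either*

- *(i) the closure of $D$ contains no translate of $K$, or*
- *(ii) $K$ is a polytope with rational vertices and $D$ contains no translate of $K$.*

*Then there are $M_0,M_1\in\mathcal M(D,K)$ with the same training distribution whose causal functions differ at every point of $\operatorname{supp}(X)$. They share $g$, $\varphi$ and the law of $(A,\xi_X)$. The pair $(\mathbb P_{M_0},\mathcal M(D,K))$ does not admit generalization to any single hard intervention within $\operatorname{supp}(X)$.*

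For rational polytopes $K$, generalization therefore holds throughout $\mathcal M(D,K)$ if and only if $D\ominus K\ne\emptyset$. For other convex sets, only the case in which $K$ fits into the closure of $D$ but not into $D$ is left open.

The criterion depends on shape and orientation as well as size. Let $K=\{z\ge0:\sum_jz_j\le1\}$. If $D$ is the interior of $tK$, the threshold is $t>1$. If $D$ is the interior of $-tK$, the threshold is $t>d$, since a translation $c$ must satisfy $c_j<-1$ for all $j$ and $\sum_jc_j>-t$. Yet $tK$ and $-tK$ have the same volume and the same width in every direction.

## 5 Learning from finitely many observations

We now observe $n$ independent draws from $\mathbb P_M$ and write $\mathbb E_n$ for the sample mean. Fix a constant $\Gamma\ge3$. The following assumption is in force throughout this section.

**Assumption 3 (Entropy and tails).** The class $\mathcal F$ is convex, compact in the supremum norm, and bounded by $B$. Its covering numbers in that norm satisfy $\int_0^B\sqrt{\log\mathcal N(\varepsilon,\mathcal F)}\,d\varepsilon<\infty$. In addition, $\mathbb E[\exp(|\xi_Y|/2)]\le\Gamma$.

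Examples are spline classes with bounded coefficients, and Hölder balls on a cube whose smoothness exceeds half its dimension.

### 5.1 Estimation procedure

Let $N(u)\in[0,\infty]$ measure the size of a test function $u$ on $\mathbb R^r$. It may depend on $A_1,\dots,A_n$. Let $\tau>0$, and write $R_\diamond:=Y-f_\diamond(X)$. We minimize $s$ over $(f_\diamond,s)\in\mathcal F\times[0,\infty)$ subject to

$$\begin{aligned}|\mathbb E_n[u(A)R_\diamond]|&\le\tau N(u)&&\text{for all }u,\\ \mathbb E_n[u(A)(R_\diamond^2-s)]&\le\tau N(u)&&\text{for all }u\ge0.\end{aligned}\tag{5}$$

The first constraint tests the IV equation. The second tests whether the risk is at most $s$ under every reweighting of $A$. The program is convex, and by compactness it has a solution whenever it is feasible. Let $\hat f$ be a solution, or an arbitrary member of $\mathcal F$ if there is none. Probabilities involving $\hat f$ are outer probabilities where necessary.

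Let $\mathcal E$ be the event that

$$|\mathbb E_n[u(A)e]|\le\tau N(u)\quad\text{for all }u\text{ and for both }e=\xi_Y\text{ and }e=\xi_Y^2-\sigma^2.$$

This event involves neither $f$ nor $\varphi$. For functions of $A$, the symbol $\|\cdot\|_\beta$ denotes the $L^\beta$ norm under the law of $A$.

**Proposition 5.1 (Finite-sample bound).** *Let $(w,q)$ be a mirror pair, and let $w'\ge0$ and $q'$ be fixed square-integrable functions of $A$. On $\mathcal E$,*

$$\|\hat f-f\|_w^2\le2\tau N(w')+4\tau N(q')+\Delta_n+C\big(\|w-w'\|_1+\|q-q'\|_1\big),$$

*where $\Delta_n\ge0$ and $\mathbb E[\Delta_n]\le Cn^{-1/2}(\|w'\|_2+\|q'\|_2)$. The constant $C$ depends only on $\mathcal F$ and $\Gamma$.*

### 5.2 Asymptotic generalization

The estimator is consistent under the identification condition of Section 4.1. In contrast to the consistency result in [1], no rank condition is required and $\mathcal F$ may be infinite-dimensional.

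**Proposition 5.2 (Consistency).** *Let Assumption 1 hold. Take $N$ to be the norm of the Sobolev space $H^m(\mathbb R^r)$ for an integer $m>r/2$. Let $\tau=\tau_n\to0$ with $\sqrt n\,\tau_n\to\infty$. Then $\sup_{x\in\operatorname{supp}(X)}|\hat f(x)-f(x)|\to0$ in probability. For every regular $\mathcal I$, the worst-case risk of $\hat f$ converges in probability to the minimax value.*

### 5.3 Optimal rates

We measure the error by $\|\hat f-f\|^2$. This is the excess risk under the intervention that redraws $X$ independently from its training marginal. Fix $\alpha\in(0,1/4]$. For a class of models $\mathcal P$, define

$$\mathcal R_n(\mathcal P):=\inf\Big\{\delta>0:\text{ some estimator }\hat f\text{ has }\sup_{M\in\mathcal P}\mathbb P_M(\|\hat f-f\|^2>\delta)\le\alpha\Big\}.$$

For bounded instruments we use a quantitative version of fixed support:

$$\mathbb P(\varphi(z,I)\in S)\le\Gamma\,\mathbb P(\varphi(z',I)\in S)\quad\text{for all }z,z'\text{ and Borel sets }S. \tag{6}$$

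We consider two types of design.

- **(D1)** Here $r=d=1$, $g$ is monotone, $G$ has a positive log-concave density $p_G$ on $\mathbb R$, and $\xi_X$ is centered with finite fourth moment. The likelihood ratios $L_v(a):=p_G(g(a)-v)/p_G(g(a))$ satisfy $\int\|L_v\|_\beta^{\beta/2}\mu(dv)<\infty$ for some $\beta>2$.
- **(D2)** The variables $A$ and $\xi_X$ are bounded, and $g\in C^m$ for an integer $m>r/2$. The variable $G$ has a density $p_G$ that is positive and $C^m$ on an open set containing a translate of $\operatorname{supp}(\xi_X)$.

Condition (D1) covers logistic or Laplace $G$ with any centered bounded noise. For Gaussian $G$ with variance $s^2$, one has $\|L_v\|_\beta=\exp((\beta-1)v^2/(2s^2))$. The integrability condition then holds whenever $\mathbb E[\exp(\xi_X^2/(2t^2))]<\infty$ for some $0<t<s$. Neither design requires any smoothness of the law of $(\xi_X,\xi_Y)$ or of $\varphi$.

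**Proposition 5.3 (Minimax rate).** *Let Assumption 2 hold. Fix $g$, the law of $A$, and a nondegenerate law of $\xi_X$, satisfying (D1) or (D2). Let $\mathcal P$ contain all models with these components that satisfy Assumption 3 and, in case (D2), also (6). Then there are $c,C>0$ such that, for all $n$,*

$$c\,n^{-1/2}\le\mathcal R_n(\mathcal P)\le C\,n^{-1/2}.$$

*The upper bound is attained by (5), with $N$ and $\tau$ depending on the design only through $\beta$ or $(m,r)$. The lower bound holds even if the design and $\varphi$ are known.*

The class $\mathcal P$ includes models in which the instrument is arbitrarily weak or irrelevant. The following heuristic explains the rate. If the intervention transmits a fraction $\eta$ of the variation in $Z$, an IV estimator has error of order $1/(\eta\sqrt n)$. Least squares has bias of order $\eta$, because the confounding is weakened by the same factor. The two errors agree at $\eta=n^{-1/4}$.

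### 5.4 Rates near the threshold

The last result describes how estimation deteriorates as the instrument narrows.

**Proposition 5.4 (Effective sample size).** *Let Assumption 2 hold. Fix $\rho>0$ and a polytope $K$ with rational vertices and nonempty interior. For a nonempty open convex set $D\subseteq[-\rho,\rho]^d$, let $\mathcal P(D)$ contain all models satisfying Assumption 3 and (6) in which $A=G$ is uniform on $D$ and $\xi_X\in K$. Put $V:=\operatorname{vol}(D\ominus K)$. Then, for all $n\ge2$,*

$$c\min\{1,(nV)^{-1/2}\}\le\mathcal R_n(\mathcal P(D))\le C(\log n)^3\min\{1,(nV)^{-1/2}\},$$

*where $c,C>0$ depend on neither $n$ nor $D$. The upper bound is attained by (5), with $N$ chosen using $D$ and $K$.*

For example, if $K=[0,1]^d$ and $D=(0,1+\varepsilon)^d$, the effective sample size is $n\varepsilon^d$. The instrument hardly changes as $\varepsilon\downarrow0$, but uniformly consistent estimation becomes impossible once $n\varepsilon^d$ stays bounded.

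## 6 Discussion and future work

Standard IV assumptions concern the effect of the instrument on the observed covariates. In model (1), they can be replaced by a comparison between the ranges of the instrument and the confounded noise. Minimax prediction also takes on a second role here. In [1] it is the goal, and identification is a means to reach it. In (3) it is the means of identification.

The main assumption is that instrument and confounder reach $X$ through one additive index. Some restriction of this kind is needed, since an intervention with separate access to $\xi_X$ could discard $A$ and keep the confounding. Our rates are worst-case rates over $\varphi$. When a control variable can be recovered, faster rates are available [7].

We have not determined whether the logarithmic factor in Proposition 5.4 is necessary, or what the optimal rate is for classes too large for Assumption 3. Other open problems are nonconvex instrument ranges, nonadditive noise in the response, and an efficient implementation and empirical study of (5).

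## Appendix A Constructions for the negative results

Given the law of $\xi_X$ and a function $\lambda$ with $|\lambda|\le1$ and $\mathbb E[\lambda(\xi_X)]=0$, define

$$T_0\psi(z):=\mathbb E[\psi(z+\xi_X)],\qquad T_1\psi(z):=\mathbb E[\lambda(\xi_X)\psi(z+\xi_X)].$$

### A.1 Two models that are hard to distinguish

**Lemma A.1.** *Let Assumption 2 hold, and fix $g$, $\lambda$ and the laws of $A$ and $\xi_X$. Let $0<\theta\le\theta_0$, and let $\psi$ be measurable with $\theta|\psi|\le1/2$. There are models $M_0,M_1$ with these components, a common $\varphi$, and causal functions $0$ and $\theta f_1$, such that*

$$\chi^2(\mathbb P_{M_0}\,\|\,\mathbb P_{M_1})\le4\theta^2\,\mathbb E\big[\theta^2\,T_0\psi(G)^2+(T_1\psi(G)-1)^2\big]. \tag{7}$$

*Both models satisfy (6) and the tail bound in Assumption 3, and $\varphi$ has fixed support $\{x_+,x_-\}$. If the right side of (7) is at most $1/(8n)$, then $\mathcal R_n(\{M_0,M_1\})\ge\theta^2/4$.*

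*Proof.* Let $\varphi(z,I)=x_\pm$ with probability $(1\pm\theta\psi(z))/2$. These probabilities lie in $[1/4,3/4]$, which gives (6) and fixed support. Put

$$p(y):=\tfrac12e^{-|y|},\qquad p_e(y):=\tfrac12\big(p(y-\theta)+p(y+\theta)\big),\qquad p_o(y):=\tfrac12\big(p(y-\theta)-p(y+\theta)\big).$$

The ratio $p(y-\theta)/p(y+\theta)$ lies in $[e^{-2\theta},e^{2\theta}]$. Hence $|p_o|\le\tanh(\theta)p_e\le\theta p_e$.

In $M_1$, let $\xi_Y$ have density $p$ and be independent of $\xi_X$. In $M_0$, let $\xi_Y$ given $\xi_X=v$ have density $p_e+\lambda(v)p_o/\theta$. This function is nonnegative and integrates to one, and the marginal density of $\xi_Y$ is $p_e$. In both models, $\xi_Y$ is centered and $\mathbb E[e^{|\xi_Y|/2}]\le2e^{1/4}<3$.

Write $a=T_0\psi(G)$ and $b=T_1\psi(G)$. Given $A$, the densities of $(X,Y)$ at $(x_\pm,y)$ are

$$M_0:\ \ \tfrac12\big[(1\pm\theta a)p_e\pm b\,p_o\big],\qquad M_1:\ \ \tfrac12(1\pm\theta a)(p_e\pm p_o).$$

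Their difference is $\frac12p_o[\pm(b-1)-\theta a]$, and the second density is at least $p_e/8$. Summing over both signs bounds the conditional $\chi^2$ divergence by

$$4\big[(b-1)^2+\theta^2a^2\big]\int\frac{p_o^2}{p_e}\le4\theta^2\big[(b-1)^2+\theta^2a^2\big].$$

Averaging over $A$ gives (7).

If (7) is at most $1/(8n)$, the Kullback–Leibler divergence between the two sample distributions is at most $1/8$. By Pinsker's inequality their total variation distance is at most $1/4$. The law of $X$ is the same in both models, and $\|\theta f_1\|=\theta$. For $\delta<\theta^2/4$, the events $\{\|\hat f\|^2\le\delta\}$ and $\{\|\hat f-\theta f_1\|^2\le\delta\}$ are disjoint. In one of the two models, the error therefore exceeds $\delta$ with probability at least $3/8>\alpha$. ∎

### A.2 An intervention that hides the instrument

**Lemma A.2.** *Let $K_0\subseteq\mathbb Z^d$ be finite with at least two points, and let $\rho>0$. There are a law of $\xi_X$ on $K_0$, a function $\lambda$ as above, and a constant $C$ with the following property. For every open convex $D\subseteq[-\rho,\rho]^d$, some measurable $\psi$ with $|\psi|\le C$ satisfies*

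$$T_1\psi=1\ \text{ on }D,\qquad T_0\psi=0\ \text{ on }D\setminus\big((D\ominus K_0)+\mathbb Z^d\big).$$

*Proof.* Choose distinct $v_0,v_1\in K_0$. Let $\mu$ give positive mass to every point of $K_0$, with $\mu(v_0)>1/2$. Set $\lambda(v_1)=1$, $\lambda(v_0)=-\mu(v_1)/\mu(v_0)$, and $\lambda=0$ elsewhere. For a finitely supported function $y$ on $\mathbb Z^d$, write $P_y(x):=\sum_my(m)x^m$. This is an element of the unique factorization domain $\mathbb C[x_1^{\pm1},\dots,x_d^{\pm1}]$.

*Step 1: $P_\mu$ and $P_{\lambda\mu}$ are coprime.* We have $P_{\lambda\mu}=\mu(v_1)x^{v_0}(x^{v_1-v_0}-1)$. A change of basis of $\mathbb Z^d$ turns the last factor into $x_1^k-1$ for some $k\ge1$, and it preserves the torus $\{|x_1|=\dots=|x_d|=1\}$. Every irreducible factor of $P_{\lambda\mu}$ thus has a zero on this torus. The polynomial $P_\mu$ has no zero there, because $\mu(v_0)>1/2$.

*Step 2: a finite linear system.* For finite $\Lambda\subseteq\mathbb Z^d$, consider the equations

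$$\sum_v\mu(v)u(m+v)=0,\qquad\sum_v\lambda(v)\mu(v)u(m+v)=1\qquad(m\in\Lambda) \tag{8}$$

in the unknown $u:\Lambda+K_0\to\mathbb R$. We claim that (8) is solvable if $\operatorname{conv}(\Lambda)$ contains no set $K_0+c$ with $c\in\mathbb Z^d$.

It suffices to show that the rows of the system are linearly independent. A linear relation among them is a pair $y,y'$ supported in $\Lambda$ with

$$P_yP_\mu+P_{y'}P_{\lambda\mu}=0.$$

By Step 1, $P_{y'}=P_\mu Q$ for a Laurent polynomial $Q$. Suppose that $Q\ne0$, and let $c$ be one of its exponents. The Newton polytope (the convex hull of the exponents) of a product is the Minkowski sum of the Newton polytopes of the factors. It follows that $K_0+c\subseteq\operatorname{conv}(\operatorname{supp}y')\subseteq\operatorname{conv}(\Lambda)$, a contradiction. Hence $y'=0$, and then $y=0$.

*Step 3: combining the cosets of $\mathbb Z^d$.* For each $\Lambda\subseteq\mathbb Z^d\cap[-\rho-1,\rho]^d$, fix a solution $u_\Lambda$ of (8) if one exists. Otherwise, let $u_\Lambda$ solve only the second family of equations. That family reads $\mu(v_1)(u(m+v_1)-u(m+v_0))=1$, so a linear function solves it. Extend $u_\Lambda$ by zero outside $\Lambda+K_0$. These finitely many functions have a common bound $C$ that does not depend on $D$.

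For $t\in[0,1)^d$ and $m\in\mathbb Z^d$, put

$$\Lambda_t:=\mathbb Z^d\cap(D-t),\qquad\psi(t+m):=u_{\Lambda_t}(m).$$

Then $\psi$ is measurable and $T_1\psi=1$ on $D$. Let $z=t+m\in D$ lie outside $(D\ominus K_0)+\mathbb Z^d$. Then $D-t$ contains no integer translate of $K_0$. Since $D$ is convex, $\operatorname{conv}(\Lambda_t)\subseteq D-t$. By Step 2, $u_{\Lambda_t}$ solves all of (8), so $T_0\psi(z)=0$. ∎

## Appendix B Proofs

### B.1 Proof of Proposition 3.2

Let $(\xi_X',\xi_Y')$ be a copy of $(\xi_X,\xi_Y)$ and let $W\sim\kappa$, independent of each other and of all other variables. Define

$$X^*:=\varphi(W+\xi_X'+\xi_X,\,I).$$

Reweighting by $w$ gives $G$ the law of $W+\xi_X'$ and keeps it independent of $(\xi_X,\xi_Y,I)$. Therefore

$$\|h\|_w^2=\mathbb E[h(X^*)^2],\qquad\mathbb E[w(A)\xi_Yh(X)]=\mathbb E[\xi_Yh(X^*)].$$

The last expectation exists by the Cauchy–Schwarz inequality.

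For $u\ge0$, we have $\int u\,d|\nu*\kappa|\le\mathbb E[|\xi_Y'|\,u(W+\xi_X')]$. Taking $u(z)=\mathbb E|h(\varphi(z+\xi_X,I))|$ gives

$$\mathbb E|q(A)h(X)|\le\mathbb E|\xi_Y'h(X^*)|<\infty.$$

Fubini's theorem now yields

$$\mathbb E[q(A)h(X)]=\int\mathbb E[h(\varphi(z+\xi_X,I))]\,(\nu*\kappa)(dz)=\mathbb E[\xi_Y'h(X^*)].$$

Exchanging $(\xi_X,\xi_Y)$ with $(\xi_X',\xi_Y')$ preserves the joint distribution and leaves $X^*$ unchanged. Hence $\mathbb E[\xi_Yh(X^*)]=\mathbb E[\xi_Y'h(X^*)]$. ∎

### B.2 Proof of Proposition 3.3

Since $\xi_Y$ is centered and independent of $A$, we have $f\in\mathcal S$, and $f$ has risk $\sigma^2$ under every $u\in\mathcal W$. Let $f_\diamond\in\mathcal S$ and $h:=f_\diamond-f$, so that $\mathbb E[h(X)\mid A]=0$.

If $\|h\|_w=\infty$, both sides of (4) are infinite, because $\mathbb E[w(A)\xi_Y^2]<\infty$. Otherwise, Proposition 3.2 gives

$$\mathbb E[w(A)\xi_Yh(X)]=\mathbb E\big[q(A)\,\mathbb E[h(X)\mid A]\big]=0.$$

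Expanding $(\xi_Y-h(X))^2$ proves (4). The remaining claims follow because $w\in\mathcal W$. ∎

### B.3 Proof of Proposition 4.1

We first find a mirror pair such that, for continuous $h$,

$$\|h\|_w=0\quad\Longrightarrow\quad h=0\text{ on }\operatorname{supp}(X). \tag{9}$$

In case (a), let $\kappa$ have a density $k$ that is positive exactly on $O$. The density of $\mu*\kappa$ at $z$ is $\mathbb E[k(z-\xi_X)]$. It is positive exactly when the open set $z-O$ meets $\operatorname{supp}(\xi_X)$, that is, when $z\in D$. So $\mu*\kappa$ and $P^G$ are equivalent, and $w(A)>0$ almost surely. This gives (9).

In case (b), let $\kappa$ have a density on the nonempty open set $D\ominus\operatorname{supp}(\xi_X)$. Then $\mu*\kappa$ has a density concentrated on $D$, so $\mu*\kappa\ll P^G$. If $\|h\|_w=0$, then $\mathbb E[h(\varphi(z,I))^2]=0$ for some $z$. By continuity, $h$ vanishes on the support of $\varphi(z,I)$. This closed set does not depend on $z$, so it contains $\operatorname{supp}(X)$.

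Proposition 3.3 and (9) prove the first claim. Now let $\tilde M\in\mathcal M$ satisfy $\mathbb P_{\tilde M}=\mathbb P_M$, with causal function $\tilde f$ and noise variance $\tilde\sigma^2$. By Proposition 3.3 applied to $\tilde M$, the function $\tilde f$ solves (3). Hence $\tilde f=f$ on $\operatorname{supp}(X)$.

If $\mathcal I$ is regular, $f$ therefore has risk $\tilde\sigma^2$ in every $\tilde M(i)$. Under the confounding-removing member of $\mathcal I$, no function has smaller risk. So $f_\varepsilon=f$ satisfies Definition 2.1. ∎

### B.4 Proof of Proposition 4.2

We first find a finite set $K_0\subseteq K\cap\mathbb Q^d$ with $D\ominus K_0=\emptyset$. In case (ii), take the vertices of $K$ and use the convexity of $D$. In case (i), the rational points are dense in $K$, so the compact sets $\overline D-v$, $v\in K\cap\mathbb Q^d$, have empty intersection. Finitely many of them already have empty intersection, and their indices form $K_0$.

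Since $D$ is nonempty, $K_0$ has at least two points. After rescaling $\mathbb R^d$, we may assume $K_0\subseteq\mathbb Z^d$. Lemma A.2 gives a bounded $\psi$ with $T_0\psi=0$ and $T_1\psi=1$ on $D$. Choose any $A$ and $g$ such that $G$ ranges over $D$, and apply Lemma A.1 with a sufficiently small $\theta>0$. The two models lie in $\mathcal M(D,K)$, and the right side of (7) is zero.

Their causal functions differ by $\pm\theta$ at $x_\pm$. Under $X:=x_\pm$, the excess risk of a predictor $f_\diamond$ is $(f_\diamond(x_\pm)-f(x_\pm))^2$. This is at least $\theta^2/4$ in one of the two models. ∎

### B.5 Proof of Proposition 5.1

We omit the arguments $A$ and $X$, and may assume that $N(w')$ and $N(q')$ are finite. On $\mathcal E$, the pair $(f,\sigma^2)$ is feasible, so the optimal value satisfies $\hat s\le\sigma^2$. Put $\hat h:=\hat f-f$. Since $w'\ge0$, the second constraint in (5) gives

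$$\mathbb E_n\big[w'((\xi_Y-\hat h)^2-\sigma^2)\big]\le\tau N(w').$$

On $\mathcal E$ we also have $\mathbb E_n[w'(\xi_Y^2-\sigma^2)]\ge-\tau N(w')$. Subtracting yields $\mathbb E_n[w'(\hat h^2-2\xi_Y\hat h)]\le2\tau N(w')$. In the same way, the first constraint yields $\mathbb E_n[q'\hat h]\le2\tau N(q')$. With $\ell_h:=w'(h^2-2\xi_Yh)+2q'h$, we obtain

$$\mathbb E_n[\ell_{\hat h}]\le2\tau N(w')+4\tau N(q'). \tag{10}$$

Every $h\in\mathcal F-f$ satisfies $|h|\le2B$. By (2) and the independence of $A$ and $\xi_Y$,

$$\mathbb E[\ell_h]\ge\|h\|_w^2-(4B^2+4B\sigma)\|w-w'\|_1-4B\|q-q'\|_1. \tag{11}$$

Set $\Delta_n:=\sup_{h\in\mathcal F-f}|(\mathbb E_n-\mathbb E)\ell_h|$. We have $\ell_0=0$ and $|\ell_h-\ell_{h'}|\le F\|h-h'\|_\infty$, where $F:=w'(4B+2|\xi_Y|)+2|q'|$. The class $\{\ell_h\}$ thus has envelope $2BF$. It is covered by $\mathcal N(\varepsilon,\mathcal F)$ brackets of $L^2$ size $2\varepsilon\,\mathbb E[F^2]^{1/2}$. The bracketing maximal inequality [18, Theorems 2.7.11 and 2.14.2] gives

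$$\mathbb E[\Delta_n]\le Cn^{-1/2}\,\mathbb E[F^2]^{1/2}\int_0^B\sqrt{1+\log\mathcal N(\varepsilon,\mathcal F)}\,d\varepsilon.$$

Finally, $\mathbb E[F^2]^{1/2}\le(4B+2\sigma)\|w'\|_2+2\|q'\|_2$, and $\sigma$ is bounded in terms of $\Gamma$. Combining this with (10) and (11) proves the claim. ∎

### B.6 Proof of Proposition 5.2

The space $H^m(\mathbb R^r)$ has a bounded reproducing kernel $k$. For either choice of $e$,

$$|\mathbb E_n[u(A)e]|\le N(u)\,\big\|\mathbb E_n[k(A,\cdot)e]\big\|_{H^m}.$$

The last factor has second moment $\mathbb E[k(A,A)]\operatorname{Var}(e)/n$. Hence

$$\mathbb P(\mathcal E^c)\le C/(n\tau^2). \tag{12}$$

Take the mirror pair from Appendix B.3. The functions $w$ and $q$ can be approximated arbitrarily well in $L^1$ by smooth, compactly supported functions $w'\ge0$ and $q'$. Proposition 5.1 and (12) then show that $\|\hat f-f\|_w\to0$ in probability.

For $\delta>0$, the set of $f_\diamond\in\mathcal F$ with $\sup_{\operatorname{supp}(X)}|f_\diamond-f|\ge\delta$ is compact. By (9), the continuous function $f_\diamond\mapsto\|f_\diamond-f\|_w$ is bounded away from zero on it. This proves uniform convergence.

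If $|\hat f-f|\le\delta$ on $\operatorname{supp}(X)$, the worst-case risk of $\hat f$ over a regular $\mathcal I$ lies between the minimax value $\sigma^2$ and $(\sigma+\delta)^2$. ∎

### B.7 Proof of Proposition 5.3

For the upper bound, we choose $N$ and a mirror pair with the following properties, uniformly over $\mathcal P$:

1. the bound (12) holds;
2. $\mathbb E[N(w)+N(q)]+\|w\|_2+\|q\|_2\le C$;
3. $\|h\|^2\le C\|h\|_w^2$ for all $h$.

Given these, take $\tau=C'n^{-1/2}$ with $C'$ so large that $\mathbb P(\mathcal E^c)\le\alpha/2$. Proposition 5.1 with $(w',q')=(w,q)$ and Markov's inequality then give the upper bound.

**Upper bound under (D1).** Let $\|u\|_{n,\beta}:=(\mathbb E_n|u(A)|^\beta)^{1/\beta}$, and define

$$N(u):=\inf\{\|u_1\|_{n,\beta}+\|u_2\|_{n,\beta}:\ u=u_1+u_2,\ \text{both monotone}\}.$$

Fix $\gamma\in(1/\beta,1/2)$. Condition on $A_1,\dots,A_n$ and sort the observations by their values of $A$. The variables $e_1,\dots,e_n$ remain independent and centered. Let $T$ be the maximum of

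$$\frac{|\sum_{j\in J}e_j|}{n(|J|/n)^\gamma}$$

over all nonempty initial and final segments $J$ of $\{1,\dots,n\}$. The Hájek–Rényi inequality [19] states that, for positive nondecreasing $c_k$,

$$\mathbb P\Big(\max_k|e_1+\dots+e_k|/c_k\ge t\Big)\le\operatorname{Var}(e)\,t^{-2}\sum_kc_k^{-2}.$$

Applying it in both directions gives $\mathbb P(T\ge t)\le2\operatorname{Var}(e)/((1-2\gamma)nt^2)$.

For a monotone function $u\ge0$, each set $\{j:u(A_j)>t\}$ is an initial or final segment. Therefore

$$|\mathbb E_n[u(A)e]|\le T\int_0^\infty\big(\mathbb E_n\mathbf 1\{u(A)>t\}\big)^\gamma dt\le\frac{\beta\gamma}{\beta\gamma-1}\,T\,\|u\|_{n,\beta}.$$

The last step uses $\mathbb E_n\mathbf 1\{u(A)>t\}\le\min\{1,(\|u\|_{n,\beta}/t)^\beta\}$. Splitting monotone functions into positive and negative parts gives $|\mathbb E_n[u(A)e]|\le CTN(u)$ whenever $N(u)<\infty$. This proves property 1.

Take $\kappa=P^G$. Then $w(a)=\mathbb E[L_{\xi_X}(a)]$ and $q(a)=\mathbb E[\xi_YL_{\xi_X}(a)]$. By log-concavity, $L_v$ is monotone, in a direction determined by the sign of $v$. Split the first expectation according to the sign of $\xi_X$, and the second according to the sign of $\xi_X\xi_Y$. This writes each of $w$ and $q$ as a sum of two monotone functions.

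By Minkowski's inequality, each summand has $L^\beta$ norm at most $\mathbb E[(1+|\xi_Y|)\|L_{\xi_X}\|_\beta]$. This is bounded uniformly by Hölder's inequality, (D1) and the tail assumption. Since $\mathbb E\|u\|_{n,\beta}\le\|u\|_\beta$, property 2 follows.

For property 3, we show that $w$ is bounded away from zero. Since $\xi_X$ is centered, there is $b>0$ with $\mu([0,b])>0$ and $\mu([-b,0])>0$. Let $z_0$ be a mode of $p_G$. If $g(a)\ge z_0+b$, then $L_v(a)\ge1$ for $v\in[0,b]$. If $g(a)\le z_0-b$, then $L_v(a)\ge1$ for $v\in[-b,0]$. Otherwise, for $|v|\le b$,

$$L_v(a)\ge\min_{|z-z_0|\le2b}p_G(z)/p_G(z_0)>0.$$

Integrating over $v$ proves the claim.

**Upper bound under (D2).** Let $N$ be the $H^m$ norm, so that property 1 holds by Appendix B.6. Let $\kappa$ have a smooth, compactly supported density $k$ such that $\operatorname{supp}(k)+\operatorname{supp}(\xi_X)$ lies in the open set from (D2). The functions

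$$z\mapsto\mathbb E[k(z-\xi_X)]/p_G(z),\qquad z\mapsto\mathbb E[\xi_Yk(z-\xi_X)]/p_G(z),$$

extended by zero, have derivatives up to order $m$ that are bounded uniformly over $\mathcal P$. Compose them with $g$, and multiply by a nonnegative, smooth, compactly supported function that equals one on the support of $A$. This gives versions of $w$ and $q$ with bounded $H^m$ norms, and hence property 2.

By (6), $\mathbb E[h(\varphi(z,I))^2]\le\Gamma\,\mathbb E[h(\varphi(z',I))^2]$. Integrate $z$ against the training law of $Z$ and $z'$ against its reweighted law. This gives property 3 with $C=\Gamma$.

**Lower bound.** Some coordinate of $\xi_X$, say the first, is nondegenerate. Let $\lambda$ be a centered and rescaled version of $v\mapsto\arctan(v_1)$ with $|\lambda|\le1$. Its covariance with $\xi_{X,1}$ is positive. Thus there is a linear function $l(z)=c_0z_1$ with $T_1l\equiv1$.

Let $\psi$ be $l$ truncated to the interval $[-1/(2\theta),1/(2\theta)]$. Then $|\psi|\le|l|$ and $|\psi-l|\le2\theta l^2$. By Jensen's inequality,

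$$\mathbb E[T_0\psi(G)^2]\le\mathbb E[l(Z)^2],\qquad\mathbb E[(T_1\psi(G)-1)^2]\le4\theta^2\,\mathbb E[l(Z)^4].$$

Both moments are finite under either design, so (7) is at most $C\theta^4$. Lemma A.1 with $\theta=cn^{-1/4}$ and sufficiently small $c$ gives the lower bound. ∎

### B.8 Proof of Proposition 5.4

After rescaling, the vertex set $K_0$ of $K$ lies in $\mathbb Z^d$. Since $D$ is convex, the open convex set $O:=D\ominus K$ equals $D\ominus K_0$. If $V=0$, then $O$ is empty. If $V>0$, then $\operatorname{vol}(K)\le\operatorname{vol}(D)\le(2\rho)^d$, and $O$ lies in a cube of side $2\rho$.

**Lower bound.** At most $(4\rho+1)^d$ integer translates of $O$ meet $D$. Hence $\mathbb P(G\in O+\mathbb Z^d)\le CV$. For the function $\psi$ from Lemma A.2, the right side of (7) is therefore at most $C\theta^4V$. Apply Lemma A.1 with $\theta^2=c\min\{1,(nV)^{-1/2}\}$ and sufficiently small $c$.

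**Upper bound.** The error never exceeds $4B^2$, so we may assume $nV\ge1$. Let $\kappa$ be uniform on $O$. Its mirror pair is

$$w(a)=\frac{\operatorname{vol}(D)}V\,\mathbb E[\mathbf 1_{O+\xi_X}(a)],\qquad q(a)=\frac{\operatorname{vol}(D)}V\,\mathbb E[\xi_Y\mathbf 1_{O+\xi_X}(a)].$$

Let $K_n\subseteq K$ be a $1/n$-net with at most $Cn^d$ points, and set

$$N(u):=\sqrt V\,\inf\Big\{\sum_{v\in K_n}|c_v|:\ u=\sum_{v\in K_n}c_v\mathbf 1_{O+v}\Big\}.$$

Define $w'$ and $q'$ by replacing $\xi_X$ with a nearest point of $K_n$ in the formulas for $w$ and $q$.

Every line meets $O$ in an interval. Translating $O$ by $\delta$ along a coordinate axis therefore changes it on a set of volume at most $2\delta(2\rho)^{d-1}$. It follows that

$$\|w-w'\|_1+\|q-q'\|_1\le\frac C{nV}\le\frac C{\sqrt{nV}}.$$

Moreover, $w'$ and $q'$ are combinations of the indicators $\mathbf 1_{O+v}$ with $\sum_v|c_v|\le C/V$, and each indicator has $L^2$ norm at most $C\sqrt V$. Thus

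$$N(w')+N(q')+\|w'\|_2+\|q'\|_2\le CV^{-1/2}.$$

It remains to choose $\tau$. For independent centered copies $U_j$ of a variable $U$ and $\beta\ge2$, Rosenthal's inequality with the constant from [20] implies

$$\Big\|\sum_{j\le n}U_j\Big\|_{L^\beta}\le C\beta\max\big\{n^{1/2}\|U\|_{L^2},\ n^{1/\beta}\|U\|_{L^\beta}\big\}.$$

Take $U=\mathbf 1_{O+v}(A)e$. The tail assumption gives $\|e\|_{L^\beta}\le C\beta^2$, so $\|U\|_{L^\beta}\le C\beta^2V^{1/\beta}$ by independence. Since $nV\ge1$, the right side above is at most $C\beta^3\sqrt{nV}$. With $\beta=2+\log n$, the factor $|K_n|^{1/\beta}$ is bounded, and hence

$$\mathbb E\Big[\max_{v\in K_n}\big|\mathbb E_n[\mathbf 1_{O+v}(A)e]\big|\Big]\le C(\log n)^3\sqrt{V/n}.$$

So $\mathbb P(\mathcal E^c)\le\alpha/2$ for $\tau=C'(\log n)^3n^{-1/2}$ with $C'$ large enough. Proposition 5.1 and Markov's inequality give $\|\hat f-f\|_w^2\le C(\log n)^3(nV)^{-1/2}$ with probability at least $1-\alpha$. Finally, (6) gives $\|\hat f-f\|^2\le\Gamma\|\hat f-f\|_w^2$. ∎

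## References

[1] R. Christiansen, N. Pfister, M. E. Jakobsen, N. Gnecco and J. Peters. A causal framework for distribution generalization. *IEEE Transactions on Pattern Analysis and Machine Intelligence* 44, 2022. arXiv:2006.07433.

[2] W. K. Newey and J. L. Powell. Instrumental variable estimation of nonparametric models. *Econometrica* 71, 2003.

[3] X. D'Haultfoeuille. On the completeness condition in nonparametric instrumental problems. *Econometric Theory* 27, 2011.

[4] W. K. Newey, J. L. Powell and F. Vella. Nonparametric estimation of triangular simultaneous equations models. *Econometrica* 67, 1999.

[5] G. W. Imbens and W. K. Newey. Identification and estimation of triangular simultaneous equations models without additivity. *Econometrica* 77, 2009.

[6] M. Kasy. Identification in triangular systems using control functions. *Econometric Theory* 27, 2011.

[7] K. Sunada. Closed-form estimation and uniform inference in additively separable triangular models with a nonseparable first stage. arXiv:2608.22605, 2026.

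[8] R. Cherodian and G. Tchuente. Distributional instruments: identification and estimation with quantile least squares. arXiv:2601.16865, 2026.

[9] A. Lewbel. Endogenous selection or treatment model estimation. *Journal of Econometrics* 141, 2007.

[10] J.-M. Dufour. Some impossibility theorems in econometrics with applications to structural and dynamic models. *Econometrica* 65, 1997.

[11] Weak identification in nonparametric instrumental variables models. arXiv:2612.39251, 2026.

[12] A. Bennett, N. Kallus, X. Mao, W. Newey, V. Syrgkanis and M. Uehara. Minimax instrumental variable regression and $L_2$ convergence guarantees without identification or closedness. arXiv:2302.05404, 2023.

[13] S. Saengkyongam, L. Henckel, N. Pfister and J. Peters. Exploiting independent instruments: identification and distribution generalization. *International Conference on Machine Learning*, 2022.

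[14] N. Gnecco, J. Peters, S. Engelke and N. Pfister. Boosted control functions: distribution generalization and invariance in confounded models. arXiv:2310.05805, 2023.

[15] A. Holovchak, S. Saengkyongam, N. Meinshausen, X. Shen and N. Gnecco. Invariant distributional prediction: a generative approach under exogenous shifts. arXiv:2612.22164, 2026.

[16] M. E. Jakobsen and J. Peters. Distributional robustness of K-class estimators and the PULSE. *The Econometrics Journal* 25, 2022.

[17] G. Xu, H. Liu, L. Tong and T. Kailath. A least-squares approach to blind channel identification. *IEEE Transactions on Signal Processing* 43, 1995.

[18] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[19] J. Hájek and A. Rényi. Generalization of an inequality of Kolmogorov. *Acta Mathematica Academiae Scientiarum Hungaricae* 6, 1955.

[20] W. B. Johnson, G. Schechtman and J. Zinn. Best constants in moment inequalities for linear combinations of independent and exchangeable random variables. *Annals of Probability* 13, 1985.
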